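\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\gas}{\texttt{GAS}}
\newcommand{\atr}{\texttt{ATR}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Guaranteed Stable Quadratic Models and their Completeness under Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic model is globally stable if its nonlinearity preserves a quadratic
energy and its linear part strictly dissipates that energy. Goyal, Pontes Duff,
and Benner characterized and parametrized these models for use in operator
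inference. In given coordinates, their condition is sufficient for global
stability but not necessary, since it excludes transient growth of the energy.

We show that the condition becomes necessary after a lifting. An
energy-preserving quadratic system with a trapping ellipsoid is globally
asymptotically stable, with a Hurwitz linear part, if and only if its monomials
up to some degree exactly obey a model of their form. More generally, for
polynomial and rational systems of any degree, and without any energy-preserving
hypothesis, we determine precisely which ones have a rational lifting to such a
model. The lifted model is stable on its whole state space, and its energy can be
made to decay at any rate below that of the linearized system. We prove the
corresponding characterization for attracting trapping regions. Finally, we show
that the lifted dimension admits no computable bound.
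\end{abstract}

\paragraph{Novelty statement.}
\begin{itemize}\itemsep0pt
\item Necessary and sufficient conditions for an exact rational lifting to a
globally stable quadratic model, and to a quadratic model with a trapping region.
\item The optimal decay rate of the lifted energy.
\item Completeness of the stable parametrization on monomial coordinates.
\item A proof that no computable bound on the lifted dimension exists.
\end{itemize}

\section{Introduction}

Quadratic differential equations are a common model class in data-driven
modeling. They arise from Galerkin projections of fluid flows, and many other
nonlinear systems become quadratic once auxiliary variables are introduced
\cite{Gu,KP}. A model fitted to data need not inherit the stability of the system
that produced the data. For this reason, Goyal, Pontes Duff, and Benner
\cite{GPB}, building on Schlegel and Noack \cite{SN}, restrict the fit to a
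family of quadratic models that are stable by construction. Their main result
\cite[Theorem~1, Corollary~1, Lemma~2]{GPB} says that a quadratic system whose
nonlinearity preserves $x^\top Qx$ has this form as a strict Lyapunov function
exactly when $QA+A^\top Q\prec0$, and it parametrizes these systems. The question
addressed here is which dynamics this family can represent exactly.

Several later works refine the quadratic theory. The skew-symmetric
representation of the nonlinearity is studied in \cite{Gk}, and trapping balls
and ellipsoids are computed in \cite{Li,Bh}. Other works replace the quadratic
energy by a polynomial Lyapunov function, in order to verify stability
\cite{GC,DCG} or to learn bounded polynomial models \cite{AF}. These give
sufficient conditions, and they leave the family of \cite{GPB}.

On the side of liftings, Cai and Pogudin \cite{CP} prove that a polynomial system
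can be made quadratic so that given equilibria keep a Hurwitz Jacobian. Cai and
Zardini \cite{CZ} optimize the resulting estimates of the region of attraction.
These guarantees are local. Liftings that respect a conserved energy or a
port-Hamiltonian structure are studied in \cite{Sh,It}. The closest result known
to us is due to Torres de Lizaur \cite{TdL}, who embeds polynomial flows on
spheres and tori into quadratic systems that conserve a quadratic energy. That
setting has neither dissipation nor an attracting equilibrium.

In this work, we prove a converse to the result of \cite{GPB}.
Theorem~\ref{thm:gas} characterizes the rational vector fields that have a
rational lifting to their family. The conditions are global asymptotic stability,
a Hurwitz Jacobian, and a two-sided dissipation inequality near infinity. To our
knowledge, this is the first characterization of liftings to quadratic form that
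retain global stability. For energy-preserving quadratic systems with a trapping
ellipsoid, the inequality at infinity is automatic, and Theorem~\ref{thm:mon}
shows that the monomials up to some degree $d$ serve as lifted coordinates. The
case $d=1$ is the family of \cite{GPB} itself. Theorem~\ref{thm:atr} gives the
corresponding converse for trapping regions. Theorem~\ref{thm:size} shows that
the absence of a dimension bound in the first two results cannot be repaired.

Section~\ref{sec:models} introduces the models and three algebraic lemmas.
Section~\ref{sec:gas} treats global asymptotic stability, and
Section~\ref{sec:atr} treats trapping regions. Section~\ref{sec:size} concerns
the size of the lifted models, and Section~\ref{sec:conc} concludes. The appendix
contains the construction needed for Section~\ref{sec:size}.

\section{Quadratic Models and Lifting Transformations}\label{sec:models}

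We consider models on $\R^N$ of the form
\begin{equation}\label{eq:model}
\dot z=F(z)=(\cJ(z)-R)z+B,\qquad \cJ(z)=J+\sum_{i=1}^N z_iH_i,
\end{equation}
where $J,H_1,\dots,H_N$ are skew-symmetric and $R$ is symmetric positive definite
(SPD). They satisfy
\begin{equation}\label{eq:balance}
\tfrac12\tfrac{d}{dt}|z|^2=-z^\top Rz+B^\top z .
\end{equation}
Hence every large ball is an attracting trapping region, and we call
\eqref{eq:model} an \emph{\atr\ model}. If $B=0$, the origin is globally
asymptotically stable (\gas) with monotone energy, and we call \eqref{eq:model} a
\emph{\gas\ model}. The parametrization in \cite[Lemma~2]{GPB} reads
\begin{equation}\label{eq:gpb}
\dot z=(J-R)Qz+\begin{bmatrix}H_1Q,\dots,H_NQ\end{bmatrix}(z\otimes z)
\end{equation}
with an additional SPD matrix $Q$. It is a \gas\ model in the coordinates
$Q^{1/2}z$.

Let $\cR$ be the ring of quotients $p/q$ of real polynomials on $\R^n$ with $q>0$
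everywhere. The systems to be represented are
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad f\in\cR^n ,
\end{equation}
which include all polynomial systems. We write $\cL_fg=Dg\,f$ for the derivative
of $g$ along \eqref{eq:sys}. A \emph{lifting} of \eqref{eq:sys} to the model
\eqref{eq:model} is a $C^1$ map $\varphi:\R^n\to\R^N$ such that, for some matrix
$C$,
\[
\cL_f\varphi(x)=F(\varphi(x))\quad\text{and}\quad C\varphi(x)=x
\qquad\text{for all }x\in\R^n .
\]
Thus every solution of \eqref{eq:sys} is exactly a linear output of a solution of
the model. The lifting is \emph{rational} if $\varphi\in\cR^N$.

We call $W\in\cR$ a \emph{generalized energy} of $f$ if $W(x)\to\infty$ as
$|x|\to\infty$ and, for some $\alpha,\beta>0$,
\begin{equation}\label{eq:energy}
\alpha W\le-\cL_fW\le\beta W\qquad\text{outside some ball.}
\end{equation}
We write $g\asymp h$ if $ch\le g\le c'h$ with constants $c,c'>0$. Three facts
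from real algebraic geometry will be used.
\begin{enumerate}[(F1)]
\item A semialgebraic function of one variable has at most polynomial growth
\cite[Proposition~2.6.1]{BCR}. Consequently, if $u$ is continuous, semialgebraic,
and tends to $+\infty$ at infinity, and $g$ is semialgebraic and locally bounded,
then $|g|\le u^j$ on $\{u\ge2\}$ for some $j$. To see this, consider
$t\mapsto\sup_{u\le t}|g|$.
\item If a polynomial $p$ is positive on $\R^n$, then $\sigma_1p=1+\sigma_2$ for
some sums of squares of polynomials $\sigma_1,\sigma_2$
\cite[Corollary~4.4.3]{BCR}. Then $\sigma_1>0$ and
$p=\sigma_1(1+\sigma_2)/\sigma_1^2$. Hence every positive element of $\cR$ is a
sum of squares in $\cR$.
\item Let $X$ be a nonsingular affine real variety with $X(\R)$ compact. Suppose
that $g\in\R[X]$ is nonnegative on $X(\R)$ and has finitely many zeros there,
each with positive definite Hessian. Then $g$ is a sum of squares in $\R[X]$
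\cite[Corollary~3.17, Example~3.18]{Sch}.
\end{enumerate}

The first lemma is the classical exactness of the Koszul complex. Its quadratic
case is the representation theorem of \cite{GPB,Gk}.

\begin{lemma}\label{lem:skew}
If a polynomial map $g$ satisfies $x^\top g(x)=0$ for all $x$, then $g(x)=S(x)x$
for a skew-symmetric polynomial matrix $S$.
\end{lemma}
\begin{proof}
We may assume that $g$ is homogeneous of degree $k$. Differentiating
$x^\top g=0$ gives $Dg^\top x=-g$, and Euler's identity gives $Dg\,x=kg$. Take
$S=(Dg-Dg^\top)/(k+1)$.
\end{proof}

Next, we reduce an energy-preserving nonlinearity of any degree to a quadratic
one. We use Kronecker powers, as in Carleman linearization. Related embeddings by
polynomials are used in \cite{TdL} for conservative systems and in \cite{SLL} for
homogeneous ones.

\begin{lemma}\label{lem:kron}
Let $S$ be a skew-symmetric polynomial matrix and let $R$ be SPD. Then
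\begin{equation}\label{eq:poly}
\dot y=(S(y)-R)y+B
\end{equation}
has a lifting $\Theta(y)=(y,\epsilon y^{\otimes2},\dots,\epsilon^{\nu-1}
y^{\otimes\nu})$ to an \atr\ model, for some $\nu\ge1$ and $\epsilon>0$.
Moreover, the following hold.
\begin{enumerate}[(i)]
\item If $B=0$, the model is a \gas\ model, and its dissipation matrix has the
same smallest eigenvalue as $R$.
\item If $y_*$ is an equilibrium of \eqref{eq:poly} with Hurwitz Jacobian, then
$\Theta(y_*)$ is an equilibrium of the model with Hurwitz Jacobian. It is \gas\
if and only if $y_*$ is.
\end{enumerate}
For rational data, the model is rational and can be computed.
\end{lemma}
\begin{proof}
Take $\nu\ge\max(1,\deg S)$. For every $\epsilon>0$ there is an affine
skew-symmetric matrix $\hat S(z)$ with $\hat S(\Theta(y))=S(y)$. For a square
matrix or a column vector $M$, put
\[
M^{[k]}=\sum_{j=1}^kI^{\otimes(j-1)}\otimes M\otimes I^{\otimes(k-j)} .
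\]
For $z=(z^1,\dots,z^\nu)$, define
\begin{equation}\label{eq:kron}
\dot z^1=(\hat S(z)-R)z^1+B,\qquad
\dot z^k=(\hat S(z)-R)^{[k]}z^k+\epsilon B^{[k]}z^{k-1}\quad(k\ge2).
\end{equation}
By the product rule, $\Theta$ is a lifting to \eqref{eq:kron}. Let $\Gamma$ be
the matrix with subdiagonal blocks $B^{[k]}$. Then \eqref{eq:kron} has the form
\eqref{eq:model}, with
\[
\cJ(z)=\diag\big(\hat S(z)^{[k]}\big)+\tfrac\epsilon2(\Gamma-\Gamma^\top)
\]
and dissipation matrix
$\hat R=\diag(R^{[k]})-\tfrac\epsilon2(\Gamma+\Gamma^\top)$. Since
$\lambda_{\min}(R^{[k]})=k\lambda_{\min}(R)$, the matrix $\hat R$ is SPD for
small rational $\epsilon$, and (i) follows.

For (ii), let $z(t)$ be any solution of \eqref{eq:kron} and put
$e=z-\Theta(z^1)$. The product rule gives $\dot e=(\cJ(z)-\hat R)e$. Hence $|e|$
decays exponentially at a uniform rate. The invariant manifold $\{e=0\}$ carries
the dynamics \eqref{eq:poly}. In the coordinates $(z^1,e^2,\dots,e^\nu)$, the
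Jacobian at $\Theta(y_*)$ is therefore block triangular with Hurwitz diagonal
blocks. Every solution is bounded by \eqref{eq:balance}, so its $\omega$-limit
set is a nonempty compact invariant subset of $\{e=0\}$. If $y_*$ is \gas, the
only such set is $\{\Theta(y_*)\}$. The converse follows by restriction to
$\{e=0\}$.
\end{proof}

The third lemma derives an equation of the form \eqref{eq:poly} from a scalar
energy balance.

\begin{lemma}\label{lem:close}
Let $q>0$ be a polynomial, $\cA=\R[x,1/q]$, and $f\in\cA^n$. Let $y$ be a vector
whose entries generate $\cA$ as an $\R$-algebra, and suppose that
\[
y^\top\cL_fy=-y^\top Ry+B^\top y
\]
with $R$ SPD. Assume one of the following.
\begin{enumerate}[(i)]
\item $B=0$, $f(0)=0$, $y(0)=0$, and $y=(\delta x,y')$ with $\delta>0$.
\item The first entry of $y$ is the constant $1$.
\end{enumerate}
Then $\cL_fy=(S(y)-R)y+B$ for a skew-symmetric polynomial matrix $S$.
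\end{lemma}
\begin{proof}
The vector $g=\cL_fy+Ry-B$ has entries in $\cA$, and $y^\top g=0$. It suffices to
write $g=Sy$ with $S$ skew-symmetric over $\cA$, because the entries above the
diagonal can then be expressed as polynomials in $y$. In case (ii), take
$S=ge_1^\top-e_1g^\top$.

In case (i), split $g=(g_1,g_2)$ in the same way as $y$. Since $g(0)=0$, we have
$g_2=K\,\delta x$ for a matrix $K$ over $\cA$. Then $x^\top(g_1+K^\top y')=0$.
After multiplying by a power of $q$, Lemma~\ref{lem:skew} gives
$g_1+K^\top y'=S_1\,\delta x$ with $S_1$ skew-symmetric over $\cA$. Take
$S=\left[\begin{smallmatrix}S_1&-K^\top\\K&0\end{smallmatrix}\right]$.
\end{proof}

\section{Lifting to Globally Asymptotically Stable Quadratic Models}
\label{sec:gas}

In this section, we assume $f(0)=0$ and set
$\lambda_*=-\max\{\operatorname{Re}\mu:\mu\text{ is an eigenvalue of }Df(0)\}$.
We first treat general systems and then specialize to quadratic ones.

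\subsection{Global asymptotic stability characterization}

We need a version of (F2) that allows a zero at the origin.

\begin{lemma}\label{lem:sos}
If $g\in\cR$, $g(0)=0$, and $g\ge c|x|^2$ with $c>0$, then $g$ is a sum of
squares in $\cR$.
\end{lemma}
\begin{proof}
The numerator of $g$ has no constant or linear term. Thus $g=x^\top P(x)x$ with
$P$ symmetric over $\cR$, and $P(0)\succ0$. The matrix $Z(x)=|x|^2I-xx^\top$ is
positive semidefinite, and for $x\ne0$ its kernel is spanned by $x$. By Finsler's
lemma, for each $x$ we have $P(x)+tZ(x)\succ0$ for all large $t$. The infimum of
the admissible $t\ge0$ is a semialgebraic function of $x$. It is locally bounded,
because positive definiteness is an open condition. By (F1),
$\tilde P=P+(2+|x|^2)^jZ$ is positive definite everywhere for some $j$, and still
$g=x^\top\tilde Px$. The leading principal minors of $\tilde P$ are positive, so
its $LDL^\top$ factorization has entries in $\cR$. Now apply (F2) to the diagonal
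entries.
\end{proof}

The next lemma extends \eqref{eq:energy} to the whole space. It combines
polynomial Lyapunov functions on compact sets, as in \cite{PP}, with the idea of
\cite{GC} to use a power of the energy as the leading term.

\begin{lemma}\label{lem:glue}
Suppose that the origin is \gas\ for \eqref{eq:sys}, that $0<\lambda<\lambda_*$,
and that $W$ is a generalized energy. Then there are $\ell,\delta>0$ and a sum of
squares of polynomials $P\ge\delta|x|^2$ with $P(0)=0$ such that, for every large
even $k$, the function
\[
V=P+u^k,\qquad u=(W-W(0))/\ell,
\]
satisfies $2\lambda V\le-\cL_fV\le\beta V$ on $\R^n$ for some $\beta$.
\end{lemma}
\begin{proof}
Write $\cL=\cL_f+2\lambda$. All balls are closed and centered at the origin.
Choose a ball $K_0$ outside of which $u>0$ and
$\alpha_0u\le-\cL_fu\le\beta_0u$, with $\alpha_0,\beta_0>0$. This choice does not
depend on $\ell$. Then choose $\ell$ so that $|u|\le\frac12$ on $K_0$, and a ball
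$K\supset\{u\le2\}$.

Let $\Phi_t$ be the flow, and fix $\lambda<\lambda'<\lambda_*$. Linearization and
uniform attraction of compact sets give $|\Phi_t(x)|\le ce^{-\lambda't}|x|$ for
$x\in K$ and $t\ge0$. For large $T$, the smooth function
$V_T=\int_0^Te^{2\lambda t}|\Phi_t(x)|^2\,dt$ therefore satisfies
\[
\cL V_T=e^{2\lambda T}|\Phi_T(x)|^2-|x|^2\le-\tfrac12|x|^2\qquad\text{on }K .
\]
Approximate $\Phi$ in $C^2([0,T]\times K)$ by a polynomial map $\Psi$ with
$\Psi(t,0)=0$, and put
\[
P=\delta|x|^2+\int_0^Te^{2\lambda t}|\Psi(t,x)|^2\,dt .
\]
This polynomial has a positive semidefinite Gram matrix, so it is a sum of
squares. The difference $P-V_T$ vanishes at the origin together with its
gradient, and its Hessian on $K$ can be made arbitrarily small. Since
$|f(x)|=O(|x|)$ on $K$, we can arrange $\cL P\le-\frac14|x|^2$ on $K$.

On $K_0$, both $u$ and $\cL_fu$ are $O(|x|)$. Hence
$|\cL u^k|\le c'k2^{-k}|x|^2\le\frac14|x|^2$ there for large $k$. Outside $K_0$,
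we have $\cL u^k\le-(k\alpha_0-2\lambda)u^k\le-u^k$ for large $k$. Outside $K$,
(F1) gives $|\cL P|+|\cL_fP|\le u^k$ for large $k$. Together, these estimates
give $\cL V\le0$ everywhere. Finally, $-\cL_fV\le(1+k\beta_0)V$ outside $K$,
while on $K$ we have $|\cL_fV|=O(|x|^2)$ and $V\ge\delta|x|^2$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:gas}
Consider a system \eqref{eq:sys} with $f(0)=0$. The following statements are
equivalent.
\begin{enumerate}[(a)]
\item The system has a rational lifting to a \gas\ model.
\item There are $V\in\cR$ and $c,\alpha,\beta>0$ such that $V(0)=0$,
$V\ge c|x|^2$, and $\alpha V\le-\cL_fV\le\beta V$ on $\R^n$.
\item The origin is \gas, $Df(0)$ is Hurwitz, and $f$ has a generalized energy.
\end{enumerate}
If they hold, the model in (a) can be chosen with $R\succeq\lambda I$ for any
given $\lambda<\lambda_*$, and for no $\lambda>\lambda_*$.
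\end{theorem}
\begin{proof}
$(a)\Rightarrow(b)$: The point $\varphi(0)$ is an equilibrium of the model, so
$\varphi(0)=0$. Take $V=|\varphi|^2$, and use \eqref{eq:balance} and
$C\varphi(x)=x$.

$(b)\Rightarrow(c)$: We have $c|\Phi_t(x)|^2\le e^{-\alpha t}V(x)$, and
$V=O(|x|^2)$ near the origin. Thus the origin is \gas. Differentiating $\Phi_t$
at $0$ gives $\|e^{tDf(0)}\|=O(e^{-\alpha t/2})$, so $\lambda_*\ge\alpha/2$. The
function $V$ is a generalized energy. Since (a) with $R\succeq\lambda I$ gives
(b) with $\alpha=2\lambda$, this also excludes $\lambda>\lambda_*$.

$(c)\Rightarrow(b)$: This is Lemma~\ref{lem:glue}, which allows any
$\alpha\in(0,2\lambda_*)$.

$(b)\Rightarrow(a)$: Put $D=-\cL_fV$. Choose $0<\alpha'<\alpha$ and
$\beta'>\beta$, and define
\begin{equation}\label{eq:split}
V_1=\frac{\beta'V-D}{\beta'-\alpha'},\qquad
V_2=\frac{D-\alpha'V}{\beta'-\alpha'} .
\end{equation}
Then $V=V_1+V_2$ and $D=\alpha'V_1+\beta'V_2$. Both $V_i$ vanish at the origin
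and dominate a positive multiple of $|x|^2$. By Lemma~\ref{lem:sos}, for small
$\delta>0$ there are vectors $y_1,y_2$ over $\cR$ with
$V_1=\delta^2|x|^2+|y_1|^2$ and $V_2=|y_2|^2$. Put
\begin{equation}\label{eq:ybar}
\bar y=(\delta x,y_1,y_2),\qquad
\bar R=\tfrac12\diag(\alpha'I,\alpha'I,\beta'I).
\end{equation}
Then $\bar y(0)=0$, $|\bar y|^2=V$, and $2\bar y^\top\bar R\bar y=D$.

It remains to add coordinates that account for the denominators without
disturbing this balance. By (F2), the denominators of $f$ and $\bar y$ all divide
a polynomial $q=1+|s|^2$, where $s$ is a polynomial vector. The vector
\begin{equation}\label{eq:b}
b=\big(2s,\ |s|^2-1\big)/q
\end{equation}
satisfies $|b|=1$, and its last entry is $1-2/q$. Put
$y=(\bar y,\,b\otimes\bar y)$ and $R=\diag(\bar R,\,I\otimes\bar R)$. Then
$|y|^2=2V$ and $y^\top Ry=D$, so $y^\top\cL_fy=-y^\top Ry$.

The entries of $y$ lie in $\cA=\R[x,1/q]$, and both $x$ and $x/q$ are linear
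functions of $y$. Writing $q(0)-q=\sum_ix_ic_i(x)$ with polynomials $c_i$, we
obtain
\[
\frac{q(0)}q=1+\sum_i\frac{x_i}q\,c_i(x).
\]
Hence the entries of $y$ generate $\cA$. By Lemma~\ref{lem:close}(i), $y$ obeys
an equation \eqref{eq:poly} with $B=0$. By Lemma~\ref{lem:kron}(i),
$\varphi=\Theta\circ y$ is a rational lifting to a \gas\ model whose dissipation
matrix has smallest eigenvalue $\alpha'/2$. In view of $(c)\Rightarrow(b)$, this
can be any number in $(0,\lambda_*)$.
\end{proof}

\begin{remark}\label{rem:cubic}
No energy-preserving property of $f$ is assumed. For example, the nonlinearity of
$\dot x_1=-x_1$, $\dot x_2=-x_2+x_1^2$ preserves no positive definite quadratic
form, but $x_1^4+x_2^2$ is a generalized energy. On the other hand, the condition
at infinity cannot be dropped. The nonzero solutions of $\dot x=-x-x^3$ blow up
in backward time, which \eqref{eq:balance} forbids. This equation therefore has
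no lifting at all.
\end{remark}

\subsection{Completeness of the parametrization on monomials}

We now consider quadratic systems
\begin{equation}\label{eq:quad}
\dot x=f(x)=Ax+H(x\otimes x)
\end{equation}
that satisfy the trapping condition of \cite[Corollary~2]{GPB}. That is, for some
SPD matrix $Q_0$ and some $m\in\R^n$,
\begin{equation}\label{eq:trap}
x^\top Q_0H(x\otimes x)\equiv0,\qquad
Q_0\tilde A+\tilde A^\top Q_0\prec0,\qquad\text{where }\tilde A=Df(m).
\end{equation}
For $m=0$, this is the stability criterion of \cite[Corollary~1]{GPB}. For
general $m$, it implies only boundedness. Let $[x]_d$ be the vector of all
monomials of degrees $1,\dots,d$, beginning with $x$.

\begin{theorem}\label{thm:mon}
Consider a system \eqref{eq:quad} satisfying \eqref{eq:trap}. The following
statements are equivalent.
\begin{enumerate}[(a)]
\item The origin is \gas\ and $A$ is Hurwitz.
\item For some $d$, there are skew-symmetric matrices $J,H_i$ and SPD matrices
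$R,Q$ such that $z=[x]_d$ satisfies \eqref{eq:gpb} along every solution.
\end{enumerate}
\end{theorem}
\begin{proof}
$(b)\Rightarrow(a)$: This follows from Theorem~\ref{thm:gas}.

$(a)\Rightarrow(b)$: Put $M_k=|[x]_k|^2$. For polynomials, we write $g\preceq h$
if $h-g$ is a sum of squares of polynomials. The letter $c$ denotes positive
constants.

\emph{Step 1: a Lyapunov function with a definite Gram matrix.}
For $W=(x-m)^\top Q_0(x-m)$, we have
$\cL_fW=2(x-m)^\top Q_0\big(\tilde A(x-m)+f(m)\big)$. So $W$ is a generalized
energy. Apply Lemma~\ref{lem:glue} with $2k>\deg P$. This gives a sum of squares
$V_0\ge\delta|x|^2$ that vanishes at the origin and has leading form
$\ell^{-k}(x^\top Q_0x)^k$. Hence $V_0\asymp M_k$ and $-\cL_fV_0\asymp M_k$.

The polynomial $\cL_fM_{k-1}$ has only terms of degrees $2,\dots,2k-1$, so it is
$O(M_k)$. For small $\eta>0$, the polynomials $V=V_0+\eta M_{k-1}$ and
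$D=-\cL_fV$ thus satisfy $V\asymp M_k\asymp D$.

Moreover, $V\succeq cM_k$. Indeed,
$(x^\top Q_0x)^k=|(Q_0^{1/2}x)^{\otimes k}|^2$ has a positive definite Gram
matrix in the monomials of degree $k$, and the other terms of $V_0$ have degrees
$2,\dots,2k-1$. By a Schur complement, $V_0+tM_{k-1}$ has a positive definite
Gram matrix in $[x]_k$ for large $t$. The polynomial $V$ is a convex combination
of this polynomial and the sum of squares $V_0$, with positive weights.

\emph{Step 2: removing the denominators.}
We pass to a power of the Lyapunov function, a device used in \cite{AP} for
homogeneous systems. Choose $0<\alpha<\beta$ with $D-\alpha V\asymp M_k$ and
$\beta V-D\asymp M_k$, and put $U=1+V$. Let $X$ be the complement in
$\mathbb P^n$ of the hypersurface defined by the homogenization of $U$. This is a
nonsingular affine variety, with
\[
X(\R)=\mathbb P^n(\R),\qquad \R[X]=\{g/U^j:\ j\ge0,\ \deg g\le2kj\}.
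\]
The functions $(D-\alpha V)/U$ and $(\beta V-D)/U$ belong to $\R[X]$. They are
positive on $X(\R)$, including the points at infinity, except for a zero at $x=0$
with positive definite Hessian. By (F3), they are sums of squares in $\R[X]$.
Clearing denominators gives an integer $r\ge1$ with
\[
\alpha E\preceq U^{2r-1}D\preceq\beta E,\qquad E=U^{2r-1}V .
\]
Put $\tilde V=U^{2r}-1$ and $\tilde D=-\cL_f\tilde V=2rU^{2r-1}D$. The
coefficients of $V^j$ in $E$ and $\tilde V$ are $\binom{2r-1}{j-1}$ and
$\frac{2r}j\binom{2r-1}{j-1}$, respectively, for $1\le j\le 2r$. Since $V$ is a
sum of squares, $E\preceq\tilde V\preceq2rE$. Consequently,
\[
\alpha\tilde V\preceq\tilde D\preceq2r\beta\tilde V,\qquad
\tilde V\succeq c\sum_{j=1}^{2r}M_k^j\succeq cM_{2rk}.
\]

\emph{Step 3: the model.}
Apply \eqref{eq:split} to $\tilde V$ and $\tilde D$, with $\alpha'=\alpha$ and
$\beta'=4r\beta$. Then $V_1\succeq\frac12\tilde V$ and $V_2\succeq0$. Hence
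$V_1=\delta^2M_{2rk}+|y_1|^2$ and $V_2=|y_2|^2$ for some $\delta>0$, where
$y_1,y_2$ are polynomial vectors of degree at most $2rk$ that vanish at the
origin. The vector $y=(\delta[x]_{2rk},y_1,y_2)$ satisfies
$y^\top\cL_fy=-y^\top\bar Ry$, with $\bar R$ of the form \eqref{eq:ybar}.

Lemma~\ref{lem:close}(i) with $q=1$ and Lemma~\ref{lem:kron} give a lifting
$\varphi=\Theta\circ y$ to a \gas\ model $\dot w=(\cJ(w)-\hat R)w$. With
$d=2rk\nu$, the entries of $\varphi$ span exactly the polynomials of degree at
most $d$ without constant term. Thus $\varphi=Tz$, where $z=[x]_d$ and $T$ has
full column rank. Put $Q=T^\top T$ and $T^+=Q^{-1}T^\top$. Then
\[
\dot z=T^+\big(\cJ(Tz)-\hat R\big)(T^+)^\top Qz ,
\]
which has the form \eqref{eq:gpb}.
\end{proof}

\begin{remark}
Degrees $d>1$ are needed already in dimension three. Consider
\[
\dot x_1=\epsilon x_1+x_2-x_1x_3,\qquad
\dot x_2=-x_1-x_2-x_2x_3,\qquad
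\dot x_3=-x_3+x_1^2+x_2^2 .
\]
For $0\le\epsilon<1$, the linear part is Hurwitz, and \eqref{eq:trap} holds with
$Q_0=I$ and $m=e_3$. For $\epsilon=0$, LaSalle's principle shows that the origin
is \gas. Theorem~\ref{thm:mon} then gives $V=[x]_d^\top Q[x]_d$ with
$-\cL_fV\asymp M_d$. The term $\epsilon x_1$ changes $\cL_fV$ by
$O(\epsilon)M_d$, so (a) and (b) also hold for small $\epsilon>0$. These systems
have no quadratic Lyapunov function, not even a non-strict one. Such a function
would have to be preserved by the nonlinearity and hence be a multiple of
$|x|^2$, which increases at the nonzero points of the $x_1$-axis.
\end{remark}

\subsection{Consequence for stability-informed learning}

Let a system satisfy \eqref{eq:trap} and Theorem~\ref{thm:mon}(a), and let $d$ be
as in (b). For exact snapshots $z_j=[x(t_j)]_d$ and their derivatives $\dot z_j$,
the inference problem of \cite{GPB} is
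\[
\min\ \sum_j\Big|\dot z_j-(J-R)Qz_j
-\begin{bmatrix}H_1Q,\dots,H_NQ\end{bmatrix}(z_j\otimes z_j)\Big|^2
\]
over skew-symmetric $J,H_i$ and SPD $R,Q$. Its minimum is zero for every choice
of trajectories and sampling times. On these coordinates, the stability
constraint therefore causes no modeling error, whatever the transient growth of
the original system.

\section{Lifting to Quadratic Models with Attracting Trapping Regions}
\label{sec:atr}

We now drop the assumption that there is a stable equilibrium. The following
result is the converse of \cite[Lemma~3]{GPB} under lifting.

\begin{theorem}\label{thm:atr}
Consider a system \eqref{eq:sys}. The following statements are equivalent.
\begin{enumerate}[(a)]
\item The system has a rational lifting to an \atr\ model.
\item The field $f$ has a generalized energy.
\end{enumerate}
\end{theorem}
\begin{proof}
$(a)\Rightarrow(b)$: The function $W=|\varphi|^2$ tends to infinity because
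$C\varphi(x)=x$. It satisfies \eqref{eq:energy} by \eqref{eq:balance}.

$(b)\Rightarrow(a)$: By (F1), after replacing $W$ by $1+W^{2j}$ we may assume
$W\ge c(1+|x|^2)$. For a large constant $\gamma$, the function $D=\gamma-\cL_fW$
is positive, and then $D\asymp W$ on all of $\R^n$. Apply \eqref{eq:split} with
$V=W$, small $\alpha'>0$, and large $\beta'$, so that $V_1\asymp W\asymp V_2$. By
(F2), we obtain $\bar y$ and $\bar R$ as in \eqref{eq:ybar} with $|\bar y|^2=W$
and $2\bar y^\top\bar R\bar y=D$. Choose $q$ and $b$ as in \eqref{eq:b}, and put
\[
y=(1,\bar y,b),\qquad R=\diag(1,\bar R,I),\qquad B=(2+\gamma/2)e_1 .
\]
The entries of $y$ generate $\R[x,1/q]$, and
\[
-y^\top Ry+B^\top y=\tfrac12(\gamma-D)=\tfrac12\cL_fW=y^\top\cL_fy .
\]
Lemma~\ref{lem:close}(ii) and Lemma~\ref{lem:kron} complete the proof.
\end{proof}

If a change of time is allowed, the two-sided bound \eqref{eq:energy} can be
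replaced by a sign condition. This covers $\dot x=-x-x^3$ from
Remark~\ref{rem:cubic}, as well as every polynomial system with an absorbing set
certified by a polynomial as in \cite[Theorem~2.2]{AF}.

\begin{corollary}
Consider a system \eqref{eq:sys}. The following statements are equivalent.
\begin{enumerate}[(a)]
\item For some positive $\rho\in\cR$, the system $\dot x=\rho(x)f(x)$ has a
rational lifting to an \atr\ model.
\item Some $W\in\cR$ tends to $+\infty$ at infinity and satisfies $\cL_fW<0$
outside a ball.
\end{enumerate}
If they hold, and the origin is a \gas\ equilibrium of $f$ with Hurwitz Jacobian,
then the model can be chosen to be a \gas\ model.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:atr} gives $(a)\Rightarrow(b)$. Conversely, we may assume $W>0$.
Put $D=-\cL_fW$. By (F1), applied to $1/D$ outside a large ball,
$D\ge\omega:=(2+|x|^2)^{-j}$ there for some $j$. Choose $\gamma>0$ with
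$D+\gamma\omega>0$ everywhere, and put $\rho=W/(D+\gamma\omega)$. Outside the
ball, $W/(1+\gamma)\le-\cL_{\rho f}W\le W$, so Theorem~\ref{thm:atr} applies. A
positive factor $\rho$ preserves both \gas\ and the Hurwitz property. The last
claim thus follows from Theorem~\ref{thm:gas}.
\end{proof}

\section{The Size of the Lifted Models}\label{sec:size}

The criterion of \cite[Theorem~1]{GPB} is an eigenvalue test, whereas
Theorem~\ref{thm:mon} involves an unspecified degree. We show that this is
unavoidable. Let $\mathcal Q$ be the class of systems \eqref{eq:quad}, in all
dimensions, that have rational coefficients and a Hurwitz matrix $A$, and that
satisfy \eqref{eq:trap} with $Q_0=I$ and a rational $m$.

Stability is known to be undecidable for homogeneous polynomial fields of odd
degree at least three \cite{Ko,SLL}. Those results do not cover $\mathcal Q$,
whose members are quadratic, bounded, and locally exponentially stable.

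\begin{theorem}\label{thm:size}
No algorithm decides whether the origin is \gas\ for a given $f\in\mathcal Q$.
Moreover, there is no computable function $N(f)$ on $\mathcal Q$ such that every
\gas\ member $f$ has a lifting, rational or not, to a \gas\ model of dimension at
most $N(f)$. In particular, the degree $d$ in Theorem~\ref{thm:mon} has no
computable bound.
\end{theorem}
\begin{proof}
A Turing machine is \emph{immortal} if it runs forever from some state and some
infinite tape. Hooper \cite{Ho} proved that immortality is undecidable. From a
machine, Lemma~\ref{lem:switch} in the appendix computes a rational system
\eqref{eq:poly} and a rational equilibrium $y_*$ with Hurwitz Jacobian, which is
\gas\ exactly when the machine is not immortal. Apply Lemma~\ref{lem:kron}(ii),
and translate $\Theta(y_*)$ to the origin. The resulting system belongs to
$\mathcal Q$, with $m=-\Theta(y_*)$. This proves the first claim.

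For $f\in\mathcal Q$, let $\Sigma_N$ be the following statement: there are a
\gas\ model $F$ on $\R^N$ and a matrix $C$ such that, for every $x_0$, the model
has a solution $z(t)$ for which $Cz(t)$ solves $\dot x=f(x)$, $x(0)=x_0$. A
lifting of dimension $N$ implies $\Sigma_N$. In turn, $\Sigma_N$ implies that all
solutions tend to zero, and hence that the origin is \gas.

Put $h(z)=CF(z)-f(Cz)$. By analyticity, $Cz(t)$ solves the system exactly when
$\cL_F^jh(z(0))=0$ for all $j\ge0$. Treat the coefficients of $F$ and $C$ as
indeterminates, and let $I_j$ be the ideal generated by the entries of
$h,\dots,\cL_F^jh$. By Hilbert's basis theorem, $I_j=I_{j+1}$ for some $j$, which
can be found with Gr\"obner bases. Then $I_j$ is invariant under $\cL_F$, so
finitely many equations suffice. Hence $\Sigma_N$ is equivalent to a computable
first-order sentence over $\R$, and it is decidable by Tarski's theorem \cite{Ta}.
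If $N(f)$ existed, testing $\Sigma_1,\dots,\Sigma_{N(f)}$ would decide \gas.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have determined which polynomial and rational systems are represented exactly,
through a rational lifting, by the stable quadratic models of \cite{GPB}. For
trapping regions, the only condition is a two-sided dissipation inequality near
infinity. For global stability, one adds the necessary conditions of a \gas\
equilibrium and a Hurwitz Jacobian. Monotone decay of a quadratic energy is then
a matter of choosing coordinates. For energy-preserving quadratic systems with a
trapping ellipsoid, monomials suffice.

These are existence results, and we make no claim about the numerical solution of
the inference problem. The lifted dimension can be very large, and by
Theorem~\ref{thm:size} any computable bound on it requires further hypotheses.
Finding such hypotheses, and characterizing liftings that are not rational,
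remain open.

\appendix
\section{Appendix}

We construct the systems used in Theorem~\ref{thm:size}. The use of Hooper's
theorem for stability problems follows \cite{BBKT}, and the coding of a tape by a
Cantor set follows \cite{Mo}. We use the effective Weierstrass theorem
\cite[Chapter~0]{PR}: for a computable function on a rational box, one can
compute a modulus of continuity, and rational polynomial approximations of any
prescribed accuracy. We identify $\C$ with $\R^2$.

\begin{lemma}\label{lem:machine}
From a Turing machine, one can compute a rational polynomial field $g$ on $\R^8$,
a rational box $\Omega$, and a computable function $\kappa:\R^8\to[0,1]$
supported in $\Omega$, with the following properties.
\begin{enumerate}[(i)]
\item If the machine is immortal, then $\kappa=1$ along some solution of
$\dot X=g(X)$ on $[0,\infty)$.
\item If $\kappa>0$ along some solution on $[0,\infty)$, then the machine is
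immortal.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: words.} Store the two halves of the tape in two stacks, and write
the tape symbols as words of a common length over $\{\pm1\}$. A transition,
together with the symbol moved between the stacks, is then a finite sequence of
operations ``push $a$'' or ``pop $a$'' on one of the stacks. Joining the states
by these sequences gives a finite directed graph with edges $1,\dots,E$, each
carrying one operation.

Call an infinite path \emph{feasible} if, for some infinite initial stack
contents, every pop finds the named symbol on top. Equivalently, when pushes and
pops on each stack are matched like brackets, matched operations name the same
symbol. The unmatched pops then prescribe the initial contents. The machine is
immortal exactly when a feasible path exists.

Encode a path by replacing each edge $e$ by one $-1$ followed by $e$ copies of
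$+1$. Put $L=2E+3$. A word $w=(w_0,\dots,w_{L-1})$ is \emph{admissible} if it
occurs in the code of a finite path. An admissible word that begins with $-1$
contains two complete edge codes, and it \emph{carries} the operation of the
first edge. All other words carry no operation. If all windows of length $L$ of
an infinite sequence are admissible, then from its first $-1$ onward the sequence
is the code of an infinite path.

\emph{Step 2: a source of all sequences.} There are an integer $r$ and a rational
polynomial map $g_0:\C\times\R^2\to\R^2$ such that, for every sequence
$(\sigma_j)_{j\ge0}$ of signs, the equation $\dot u=g_0(e^{it},u)$ has a solution
with
\begin{equation}\label{eq:source}
|u(t)|\le r\quad(t\ge0),\qquad \sigma_ju_1(2\pi j)\ge1\quad(j\ge0).
\end{equation}
Indeed, take a smooth $2\pi$-periodic planar field whose period map has a Smale
horseshoe with its two strips in $\{u_1>2\}$ and $\{u_1<-2\}$. The horseshoe and
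its coding persist under $C^1$-small perturbations \cite[Sections~2.5
and~18.2]{KH}. So we may approximate the field in $C^1$, on the product of the
circle and a large disc, by a rational polynomial map. The data $r,g_0$ are fixed
once and do not depend on the machine.

Multiply $g_0$ by a piecewise linear cutoff in $|u|$ that equals $1$ for
$|u|\le r+1$ and vanishes for $|u|\ge r+2$. For $\theta\in[0,2\pi]$ and
$u\in\R^2$, let $\tilde u$ solve the cut-off equation with $\tilde u(\theta)=u$.
For $w\in\{\pm1\}^L$, put
\[
\mu_w(\theta,u)=\max\Big\{0,\ \min\big\{1,\ \min_{0\le j<L}w_j\tilde u_1(2\pi j)
\big\}\Big\}.
\]
These functions are computable, and at each point at most one of them is nonzero.
Along a solution with $|u|\le r+1$, they are constant on each interval
$[2\pi j,2\pi(j+1)]$, where $\theta=t-2\pi j$.

\emph{Step 3: stacks.} Consider the holomorphic linear equation
\begin{equation}\label{eq:hol}
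\frac{d\xi}{dp}=\frac{2ip\,(p-\xi)}{1-p^2},\qquad p\in\C\setminus\{\pm1\},
\end{equation}
and the loops $\gamma_\pm(\theta)=\pm\sqrt{1-e^{i\theta}}$, $0\le\theta\le2\pi$,
with the principal square root. They start and end at $0$ and lie on the curve
$\Lambda=\{|1-p^2|=1\}\subset\{|p|\le\sqrt2\}$. Along them, \eqref{eq:hol} reads
$d\xi/d\theta=\gamma_\pm(\theta)-\xi$. Hence continuation along $\gamma_\pm$
keeps $\xi$ in the disc $\{|\xi|\le\sqrt2\}$ if it starts there, and after one
turn it gives the map
\[
h_\pm(\xi)=e^{-2\pi}\xi\pm c,\qquad
c=\int_0^{2\pi}e^{\theta-2\pi}\gamma_+(\theta)\,d\theta .
\]
We have $\operatorname{Re}\gamma_+\ge|\gamma_+|/\sqrt2$, and $|\gamma_+|\ge1$ on
$[\pi/3,5\pi/3]$. Thus
$|c|\ge(e^{-\pi/3}-e^{-5\pi/3})/\sqrt2>1/5>3e^{-2\pi}$. So $h_+$ and $h_-$ map
the disc $\{|\xi|\le3\}$ to disjoint sets.

These maps are unaffected by small errors in the loops. Let $\hat p(t)$ be a path
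in $\Lambda$, and let $|p(t)-\hat p(t)|\le1/100$. On the segment from $\hat p(t)$
to $p(t)$, we have $|1-p^2|\ge0.97$ and $|d\xi/dp|\le3(|\xi|+3/2)$. By the
monodromy theorem, continuation across these segments gives a bijection between
the solutions $\xi(t)$ of \eqref{eq:hol} along $p$ and the solutions
$\hat\xi(t)$ along $\hat p$. Moreover,
\begin{equation}\label{eq:near}
|\xi(t)-\hat\xi(t)|\le1/5\quad\text{whenever}\quad
\min\{|\xi(t)|,|\hat\xi(t)|\}\le4 .
\end{equation}

\emph{Step 4: the field.} For each word $w$, define a loop $\gamma_w$ in $\C^2$.
Its $l$-th component is $\gamma_a(\theta)$ if $w$ carries a push of $a$ on stack
$l$, is $\gamma_a(2\pi-\theta)$ if $w$ carries a pop of $a$ from stack $l$, and
is $0$ otherwise. For $\zeta\in\C\setminus\{0\}$ with argument
$\theta\in[0,2\pi]$, put
\[
\hat p(\zeta,u)=\min\{1,2|\zeta|\}\sum_w\min\{1,2\mu_w\}\,\gamma_w(\theta),
\qquad
\Delta_0=\sin^2\tfrac\theta2\,\Big(1-\sum_{w\text{ admissible}}\mu_w\Big).
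\]
Both expressions vanish at $\theta=0$ and $\theta=2\pi$, so they are continuous.
Set $\hat p=0$ at $\zeta=0$. For $X=(\zeta,u,\xi_1,\xi_2)\in\R^8$, put
\[
\Delta=\max_{l=1,2}\ \max\Big\{\Delta_0,\ \big||\zeta|-1\big|,\ |u|-r,\
|\xi_l|-2,\ \big||1-\hat p_l^2|-1\big|\Big\}.
\]
Define $\kappa=\max\{0,1-2\Delta\}$, with $\kappa=0$ at $\zeta=0$. Then $\hat p$
and $\kappa$ are computable, and $K=\{\Delta\le\frac12\}$ is a compact subset of
$\Omega=[-r-3,r+3]^8$.

Compute a rational polynomial map $p(\zeta,u)$ with $|p_l-\hat p_l|\le1/100$ on
$\Omega$, and consider
\begin{equation}\label{eq:sim}
\dot\zeta=i\zeta+(1-|\zeta|^2)\zeta,\qquad \dot u=g_0(\zeta,u),\qquad
\dot\xi_l=\frac{2ip_l(p_l-\xi_l)}{1-p_l^2}\,\dot p_l .
\end{equation}
Here $\dot p_l$ is the polynomial given by the chain rule. Let $g$ be this field
multiplied by $|1-p_1^2|^2|1-p_2^2|^2$. It is a rational polynomial field. The
factor is positive on $K$, so it suffices to prove (i) and (ii) for
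\eqref{eq:sim}.

\emph{Proof of (i).} Let $\sigma$ be the code of a feasible path. Take
$\zeta=e^{it}$, and take $u$ as in \eqref{eq:source}. Then $\Delta_0=0$, and
$\hat p$ runs through the loops of the successive operations. If stack $l$
initially contains $a_0,a_1,\dots$ from the top down, put
$\hat\xi_l(0)=c\sum_ja_je^{-2\pi j}$. This number lies in $\{|\xi|\le\sqrt2\}$,
since it is the limit of $h_{a_0}\circ\dots\circ h_{a_j}(0)$. By feasibility, at
every time $2\pi j$ the value of $\hat\xi_l$ is the corresponding number for the
current stack. A pop is a push run backward, so $|\hat\xi_l|\le\sqrt2$ at all
times. By \eqref{eq:near}, the corresponding solution of \eqref{eq:sim} has
$|\xi_l|\le2$. Hence $\kappa=1$ along it.

\emph{Proof of (ii).} The solution stays in $K$. Passing to its $\omega$-limit
set and shifting time, we obtain a solution in $K$ with $\zeta=e^{it}$. At
$\theta=\pi$, the bound $\Delta_0\le\frac12$ shows that on each interval
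$[2\pi j,2\pi(j+1)]$ some admissible word has $\mu_w\ge\frac12$. Hence all
windows of the sequence of signs of $u_1(2\pi j)$ are admissible. This sequence
encodes an infinite path, and $\hat p$ runs exactly through the loops of its
operations. By \eqref{eq:near}, $|\hat\xi_l|\le3$ throughout.

Consider a push of $a$ matched with a pop of $a'$. By induction on the time of
the pop, the operations between them on that stack are correctly matched, so
their maps compose to the identity. Thus $h_a(\eta)=h_{a'}(\eta')$, where $\eta$
is the value of $\hat\xi_l$ before the push and $\eta'$ is its value after the
pop. Since $|\eta|,|\eta'|\le3$, we get $a=a'$. The path is feasible.
\end{proof}

Finally, we couple this field to an amplitude that can avoid decaying to zero
only while $\kappa$ stays positive.

\begin{lemma}\label{lem:switch}
From a Turing machine, one can compute a rational system \eqref{eq:poly} on
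$\R^{10}$, with $R=I$ and $B=e_1$, for which $y_*=e_1$ is an equilibrium with
Hurwitz Jacobian. This equilibrium is \gas\ if and only if the machine is not
immortal.
\end{lemma}
\begin{proof}
Take $g,\kappa,\Omega$ from Lemma~\ref{lem:machine}, and let
$k\ge\max(1,\deg g)$. For $v=(v_0,v')\in\R\times\R^8$, define the homogeneous
polynomial fields
\[
\hat g(v)=\big(0,\ v_0^kg(v'/v_0)\big),\qquad
G(v)=|v|^2\hat g(v)-\big(v^\top\hat g(v)\big)v .
\]
Let $\psi$ be the tent function with support $[\frac1{16},\frac14]$ and peak
$\psi(\frac18)=1$. Put
\[
\hat a(v)=3\psi(|v|)\max\{0,\,2\kappa(v'/v_0)-1\}\quad\text{for }v_0>0,
\]
and $\hat a(v)=0$ otherwise. This function is continuous and computable, because
$\kappa$ is supported in $\Omega$. Compute a rational polynomial $a$ with
$|a-\hat a|\le\frac14$ for $|v|\le2$. Also compute a rational $\epsilon>0$ such
that $\kappa$ varies by at most $\frac14$ over distances up to
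$3\epsilon\max_\Omega|g|$. For $y=(s,v)$, consider
\[
\dot s=1-s-a(v)|v|^2,\qquad \dot v=-v+s\,a(v)v+\epsilon G(v).
\]
Since $v^\top G=0$, we have $y^\top\dot y=-|y|^2+s$. By Lemma~\ref{lem:skew}, the
system has the form \eqref{eq:poly}. The ball $\{|y|\le2\}$ is forward invariant
and absorbs every solution. The Jacobian at $y_*=(1,0)$ is
$\diag(-1,(a(0)-1)I)$, which is Hurwitz. The half-space $\{v_0>0\}$ is invariant.
With $\rho=|v|$, and with $X=v'/v_0$ on this half-space,
\[
\dot\rho=(sa-1)\rho,\qquad \dot X=\epsilon\rho^2v_0^{k-1}g(X).
\]

Suppose that the machine is immortal. Start with $s=1$, $\rho=\frac15$, $v_0>0$,
and $X$ on a forward orbit of $g$ along which $\kappa=1$. The solution cannot
leave the region $\{s\ge\frac12,\ \frac18\le\rho\le\frac14\}$. Indeed,
$\dot s\ge\frac12-\frac{13}{64}>0$ at $s=\frac12$. Moreover, $sa\ge\frac{11}8$ at
$\rho=\frac18$, and $sa\le\frac12$ at $\rho=\frac14$. Hence $y_*$ is not \gas.

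Conversely, suppose that some solution does not converge to $y_*$. We may assume
$|y|\le2$. Wherever $\hat a=0$, we have $\dot\rho\le-\rho/2$. If
$\rho\le\frac1{16}$ at some time, then $\rho\to0$ and $s\to1$, which is excluded.
So $\frac1{16}<\rho\le\frac14$ for all large times. Since $e^{-3/2}<\frac14$,
every late interval of length $3$ contains a time at which $\hat a>0$. At that
time, $v_0>0$ and $\kappa(X)>\frac12$.

While $X\in\Omega$, its speed is at most $\epsilon\max_\Omega|g|$. By the choice
of $\epsilon$, we therefore have $\kappa(X)\ge\frac14$ for all large times. In
particular, $X$ stays in $\Omega$, and $v_0=\rho/\sqrt{1+|X|^2}$ is bounded away
from zero. Thus $X$ traverses a whole forward orbit of $g$ along which
$\kappa>0$. By Lemma~\ref{lem:machine}(ii), the machine is immortal.
\end{proof}

\end{document}
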